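\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Corl}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}

\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Imag}{Im}

\title{One filter is enough: spectral leakage of multiplicative\\ neural representations on closed surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical implicit neural representations are band-limited because each layer multiplies its input by a filter that widens the spectrum by a bounded amount. We ask which closed surfaces carry even one such filter, and how nearly the property can hold on the others. We prove that if multiplication by a single non-constant function leaks at most $C\exp(-s^\beta)$ beyond a spectral margin $s$, for some $\beta>2$, then the surface is a round sphere, a round projective plane, a flat torus or a flat Klein bottle. The metric is only assumed to be smooth, and the function need not be an eigenfunction. On all surfaces of negative Euler characteristic and on oblate spheroids, we show further that the leakage of a non-constant filter cannot decay faster than an explicit exponential. On the Earth's reference ellipsoid, each additional degree of margin gains asymptotically less than a factor of $18$.
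\end{abstract}

\section{Introduction}
The latent assimilation framework of Li, Dong and Zhang \cite{LAINR} stores a physical field in a Spherical Implicit Neural Representation (SINR). This is a multiplicative network whose hidden states obey
\begin{equation}\label{eq:layer}
\bm h^{(0)}=\bm g_0,\qquad \bm h^{(l)}=\left(\bm W^{(l)}\bm h^{(l-1)}+\bm b^{(l)}\right)\odot\bm g_l,\quad l=1,\cdots,L,
\end{equation}
where the entries of the filters $\bm g_l$ are finite sums of spherical harmonics. The spectrum of the network is controlled by one fact: a filter of degree $d$ raises the degree of any input by at most $d$. Induction over the layers then bounds the degree of the output.

The authors of \cite{LAINR} close by suggesting an extension to other geometries. Every closed surface has a Laplace eigenbasis, and hence a notion of bandwidth, so it is natural to ask which filters make the same induction work. The designer has much freedom here. Filters need not be eigenfunctions, a few of them could be reused in all layers, and a very small error per layer would be acceptable. This leads to the following question.
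\begin{quote}
\emph{On which closed surfaces is there at least one non-constant filter that widens every band by a bounded amount, exactly or almost exactly?}
\end{quote}

Let $\Pi_\lambda$ be the projection onto the eigenfunctions of frequency at most $\lambda$. We measure the defect of a filter $f$ by its \emph{leakage}
\begin{equation}\label{eq:leak}
\Lambda_f(s)=\sup_{\lambda\ge0}\left\|(I-\Pi_{\lambda+s})\,f\,\Pi_\lambda\right\|_{L^2\to L^2},\qquad s\ge0.
\end{equation}
This is the worst relative error made when a band-limited input is multiplied by $f$ and then truncated with a margin $s$. For a spherical filter it vanishes once $s$ is large.

Our main result (Theorem \ref{thm:main}) is that a single non-constant $f$ with
\begin{equation}\label{eq:hyp}
\Lambda_f(s)\le C\exp\left(-s^\beta\right)\quad\text{for all }s\ge0,\qquad\text{where }\beta>2,
\end{equation}
forces the Gauss curvature to be a non-negative constant. In particular, any change of the round metric that makes its curvature non-constant destroys all exact filters at once, and no cleverly adapted function can replace them.

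\section{Related works and contributions}
\paragraph{Multiplicative and intrinsic neural fields}
The update \eqref{eq:layer} comes from multiplicative filter networks \cite{MFN}. Its additive bandwidth is the design principle of BACON \cite{BACON} on the torus and of SINR \cite{LAINR} on the sphere; see \cite{HNET} for a related spectral analysis of spherical networks. Laplace eigenfunctions serve as input features on general surfaces and graphs in \cite{Koestler,Grattarola}.

\paragraph{Products of eigenfunctions}
Most results bound the high-frequency part of a product from above. The decay is rapid on smooth manifolds \cite{LSS,Wyman} and exponential on real-analytic ones \cite{Zelditch,CP}, with precise rates on hyperbolic quotients \cite{Sarnak,BR}. The closest works to ours go in the inverse direction. Schildkraut and Speciel \cite{SS} study eigenbases in which \emph{all} pairwise products are finite sums, and compute the curvature when these sums have at most two terms. Greilhuber and Speciel \cite{GS} infer geometric structure from triple products, and construct metrics on $\mathbb S^7$ that share an eigenbasis with the round one without being locally homogeneous. In a study of surfaces of revolution, Engman \cite{Engman} characterizes the round sphere by an eigenfunction whose square is again an eigenfunction. Our hypothesis concerns one arbitrary function, is approximate, and involves no symmetry. We know of no earlier rigidity theorem of this kind, even for $\Lambda_f(s)=0$.

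\paragraph{Complexified geodesics}
Continuing geodesics and Jacobi fields to complex time is the basis of the theory of Grauert tubes \cite{LS,GuS,Szoke}. We borrow this viewpoint, but do not assume that a large tube exists. We also use Painlev\'e's rescaling method \cite{Ince}, a count of pole orders in the spirit of \cite{DG}, and, in Section \ref{sec:genus}, the canonical complex extension of a Riemann surface \cite{GW}.

\medskip
Our contributions are the following.
\begin{itemize}
\item \textbf{Rigidity from one filter.} Condition \eqref{eq:hyp} holds for some non-constant function exactly on the surfaces of constant non-negative curvature (Theorem \ref{thm:main}).
\item \textbf{Exponential barriers.} On surfaces of negative Euler characteristic and on oblate spheroids, one explicit constant bounds the exponential decay rate of $\Lambda_f$ for all non-constant $f$ (Theorems \ref{thm:genus} and \ref{thm:spheroid}).
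\end{itemize}

Section \ref{sec:filters} translates small leakage into a statement about geodesics. Section \ref{sec:rigidity} proves the rigidity theorem, Section \ref{sec:cases} treats the two families with an exponential barrier, and Section \ref{sec:conclusion} records what remains open.

\section{Filters on closed surfaces}\label{sec:filters}
Throughout, $M$ is a closed connected surface with a $C^\infty$ Riemannian metric, Gauss curvature $K$ and Laplace--Beltrami operator $\Delta\le0$. We put $P=\sqrt{-\Delta}$, $\Pi_\lambda=\mathbf 1_{[0,\lambda]}(P)$ and $\mB_\lambda=\Pi_\lambda L^2(M)$. The form $\Gamma(u,v)=\langle\nabla u,\nabla v\rangle$ is extended bilinearly to complex functions. Geodesics of $M$ have unit speed, and $X$ generates the geodesic flow, so that $X^ku(x,v)=\nabla^ku(v,\cdots,v)$ for unit vectors $v\in T_xM$. The constants $c,C>0$ in estimates may change from line to line.

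\subsection{Leakage}
\begin{Def}[filters]
A filter is a real function $f\in L^\infty(M)$. It is \emph{exact} if $\Lambda_f(s)=0$ for some $s$. Its \emph{rate} is
\[
\tau(f)=\liminf_{s\to\infty}\left(-s^{-1}\log\Lambda_f(s)\right)\in[0,\infty].
\]
\end{Def}

The following classical fact supplies the examples.

\begin{Prop}[model surfaces]\label{prop:model}
If $K$ is a non-negative constant, then $\mB_\lambda\mB_\mu\subseteq\mB_{\lambda+\mu}$ for all $\lambda,\mu\ge0$.
\end{Prop}
\begin{proof}
Up to scaling, $M$ is finitely covered by a flat torus or by the unit sphere, and a function lies in $\mB_\lambda$ exactly when its lift does. On a torus the claim is the triangle inequality in the dual lattice. On the sphere the degrees add, and the frequency $\sqrt{\ell(\ell+1)}$ is increasing and subadditive in the degree $\ell$.
\end{proof}

\begin{Rem}
If the metric and $f$ are real-analytic, then $\tau(f)>0$. Indeed, by a theorem of Boutet de Monvel \cite{Lebeau,Zelditch}, for small $\tau>0$ the space $\me^{-\tau P}L^2$ consists of the holomorphic functions on the Grauert tube of radius $\tau$ with boundary values in $H^{1/4}$. Multiplication by $f$ is bounded on this space for small $\tau$, and $\Lambda_f(s)\le\me^{-\tau s}\|\me^{\tau P}f\me^{-\tau P}\|$. We use this only for comparison.
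\end{Rem}

\subsection{From leakage to geodesics}
\begin{Lem}\label{lem:geodesic}
Let $0<\tau<\tau(f)$ and $B(\tau)=3\me^{2\tau}\|f\|_\infty+2\sum_{n\ge0}\me^{\tau(n+3)}\Lambda_f(n)$. Then $f$ is smooth and
\begin{equation}\label{eq:Xk}
\|X^kf\|_\infty\le B(\tau)\,k!\,\tau^{-k},\qquad k\ge0.
\end{equation}
In particular, $f\circ\gamma$ extends holomorphically to $|\Imag t|<\tau$ for every geodesic $\gamma$.
\end{Lem}
\begin{proof}
Since $\|(I-\Pi_s)f\|_2\le\Lambda_f(s)\|1\|_2$, the function $f$ is smooth. Let $E_n=\mathbf 1_{[n,n+1)}(P)$ and split the multiplication operator $f$ into the block diagonals $\sum_nE_{n+d}fE_n$, $d\in\mathbb Z$. Each block has norm at most $\|f\|_\infty$. For $|d|\ge2$ it has norm at most $\Lambda_f(|d|-2)$, by \eqref{eq:leak} and self-adjointness. Conjugation by $\me^{\mi tP}$ with $|t|\le\tau$ increases the norm of a block by a factor of at most $\me^{\tau(|d|+1)}$. The norm of a block diagonal is the supremum of the norms of its blocks. Hence, for band-limited unit vectors $u,v$, the entire function $\langle\me^{\mi tP}f\me^{-\mi tP}u,v\rangle$ is bounded by $B(\tau)$ on $|t|\le\tau$. Cauchy's inequality gives
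\[
\|\ad_P^kf\|_{L^2\to L^2}\le B(\tau)\,k!\,\tau^{-k}.
\]
The iterated commutator $\ad_P^kf$ is a classical pseudodifferential operator of order zero with principal symbol $(-\mi X)^kf$. The supremum of such a symbol is at most the operator norm \cite{Shubin}, which proves \eqref{eq:Xk}.
\end{proof}

\subsection{An algebra generated by one filter}
From here to Proposition \ref{prop:simple}, we fix a non-constant filter $f$ satisfying \eqref{eq:hyp}. We first place it in a class that is stable under the operations we need.

\begin{Def}
A function $u\in C^\infty(M;\mC)$ is \emph{geodesically entire} if there are $C,q$ such that, for every geodesic $\gamma$, the function $u\circ\gamma$ extends to an entire function bounded by $C\exp(C|t|^q)$. Let $\mE$ be the space of functions $u$ with $\|(I-\Pi_\lambda)u\|_2\le C\exp(-c\lambda^\beta)$ for some $c,C>0$ and all $\lambda$. Let $\mF$ be the set of geodesically entire $u$ with $u\mE\subseteq\mE$.
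\end{Def}

By shifting the origin of $\gamma$, we see that $u\circ\gamma$ is bounded on every horizontal strip. Clearly $\mF$ is an algebra containing the constants, $\mF\subseteq\mE$, and $\Delta\mE\subseteq\mE$. The embedding $H^2\subset L^\infty$ gives
\begin{equation}\label{eq:real-powers}
\|\Delta^ku\|_\infty\le C^{k}k^{2k/\beta},\qquad u\in\mE,\quad k\ge1.
\end{equation}

\begin{Lem}\label{lem:algebra}
We have $f\in\mF$, and $\Gamma(u,v)\in\mF$ whenever $u,v\in\mF$.
\end{Lem}
\begin{proof}
By \eqref{eq:hyp}, $B(\tau)\le C\exp(C\tau^{\beta/(\beta-1)})$, and \eqref{eq:Xk} gives $|f(\gamma(t))|\le2B(2|t|)$. Also
\[
\|(I-\Pi_\lambda)fw\|_2\le\Lambda_f(\lambda/2)\|w\|_2+\|f\|_\infty\|(I-\Pi_{\lambda/2})w\|_2 .
\]
Thus $f\in\mF$. The operator identity $2\Gamma(u,v)=[[\Delta,u],v]$ shows that $\Gamma(u,v)\mE\subseteq\mE$.

It remains to show that $\Gamma(u,v)$ is geodesically entire. Let $\Phi_t$ be the Hamiltonian flow of $|\xi|^2/2$ on $T^*M$. On $\{|\xi|\le2\}$, expand in Chebyshev polynomials,
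\[
u\circ\Phi_t=\sum_{n\ge0}c_nT_n(t),\qquad -1\le t\le1.
\]
The coefficients $c_n$ are bounded in $C^2$, since the flow is smooth. The usual estimate on the Bernstein ellipse of parameter $n^{1/q}$ gives $\|c_n\|_{C^0}\le C^{n}n^{-n/q}$ for $n\ge1$. By interpolation, $\|c_n\|_{C^1}\le C^{n}n^{-n/(2q)}$. As $|T_n(t)|\le(1+2|t|)^n$, the first phase-space derivatives of $u\circ\Phi_t$ are entire in $t$ and bounded by $C\exp(C|t|^{2q})$. The same holds for their $t$-derivatives, and likewise for $v$. Finally, $\Phi_t$ preserves Poisson brackets, so
\[
\Gamma(u,v)\circ\Phi_t=\left\{\partial_t(u\circ\Phi_t),\,v\circ\Phi_t\right\}.\qedhere
\]
\end{proof}

\section{Rigidity}\label{sec:rigidity}
We will see that $f$ continues the metric meromorphically to $\mC^2$, and that non-constant curvature creates poles. The poles are then treated according to their order. High orders contradict the maximum principle, double poles contradict the discreteness of the spectrum combined with Weyl's law, and simple poles are handled by a parity argument.

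Estimates are carried from real to complex points by the following standard form of Hartogs' lemma.

\begin{Lem}\label{lem:hartogs}
Let $U\subseteq\mC^n$ be a domain containing a non-empty open subset $S$ of $\mR^n$. Let $h_k$ be holomorphic on $U$ and let $N_k>0$. If the functions $N_k^{-1}\log|h_k|$ are locally uniformly bounded above and tend to $-\infty$ at each point of $S$, then they tend to $-\infty$ locally uniformly on $U$.
\end{Lem}
\begin{proof}
The upper semicontinuous regularization of their upper limit is plurisubharmonic or identically $-\infty$, and it agrees with the upper limit outside a pluripolar set \cite{Klimek}. As $S$ is not pluripolar, it is identically $-\infty$. Hartogs' lemma gives the local uniformity.
\end{proof}

\subsection{Complex polar coordinates}
Put $\delta=\Gamma(f,f)\in\mF$, and call $x\in M$ \emph{good} if $\delta(x)>0$. Good points form an open set. They are dense, because a geodesically entire function vanishing on an open set vanishes everywhere.

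Fix a good point $x$ and an orthonormal basis $v_1,v_2$ of $T_xM$. Put $v(\theta)=v_1\cos\theta+v_2\sin\theta$, and write $u(t,\theta)$ for $u(\exp_xtv(\theta))$. The metric pulls back to $\md t^2+J^2\md\theta^2$, where $J_{tt}+KJ=0$, $J(0,\theta)=0$ and $J_t(0,\theta)=1$. We call this a \emph{polar chart}.

\begin{Lem}\label{lem:chart}
In a polar chart, every $u\in\mF$ extends to an entire function on $\mC^2$, and $J^2$ extends to a meromorphic function $G$ on $\mC^2$. For real $\theta_0$, the line $\{\theta=\theta_0\}$ is not contained in the polar set of $G$, and $G(\cdot,\theta_0)$ is a meromorphic continuation of $J^2(\cdot,\theta_0)$ of finite order.
\end{Lem}
\begin{proof}
We have $u(t,\theta)=\sum_kp_k(\theta)t^k$, where $p_k=X^ku(x,v(\theta))/k!$ is a trigonometric polynomial of degree at most $k$. On the real axis $|p_k|\le C^kk^{-k/q}$ for $k\geq1$, so $|p_k(\theta)|\le C^kk^{-k/q}\me^{k|\Imag\theta|}$ on $\mC$. Hence $u$ is entire, and all its partial derivatives have finite order in $t$.

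On $\mR^2$ we have $f_\theta^2=J^2(\delta-f_t^2)$. The factor $\delta-f_t^2$ is not identically zero, as one sees at $t=0$. So $G=f_\theta^2/(\delta-f_t^2)$ is the required extension. Let $(\theta-\theta_0)^n$ be the largest power dividing the denominator. Since $J$ is smooth, it also divides the numerator. Cancelling it and setting $\theta=\theta_0$ proves the last assertion.
\end{proof}

\begin{Lem}[pole-free geodesics]\label{lem:polefree}
Let $\gamma$ be a geodesic through a good point. Suppose that in each polar chart centred at a good point of $\gamma$, the restriction of $G$ to the complex line representing $\gamma$ has no pole. Then $K$ is constant along $\gamma$.
\end{Lem}
\begin{proof}
Three nearby good points of $\gamma$ give pairwise independent solutions $J_1,J_2,J_3$ of the Jacobi equation whose squares are entire of finite order. Since $J_3=c_1J_1+c_2J_2$ with $c_1c_2\ne0$, the product $J_1J_2$ is entire too. The Jacobi equation gives
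\[
\left((J_1J_2)''\right)^2-(J_1^2)''(J_2^2)''=4K\,(J_1J_2'-J_1'J_2)^2,
\]
and the Wronskian is a non-zero constant. So $K\circ\gamma$ is entire, and therefore $J_1$ is entire of finite order. By the lemma on the logarithmic derivative \cite{Laine}, the entire function $K\circ\gamma=-J_1''/J_1$ has Nevanlinna characteristic $O(\log r)$. It is thus a polynomial, and it is bounded on $\mR$.
\end{proof}

Let $\Omega\subseteq\mC^2$ be the complement of the zeros and poles of $G$. It is connected. Put $W=1/G$. The formulas
\begin{equation}\label{eq:operators}
\Gamma(u,v)=u_tv_t+Wu_\theta v_\theta,\qquad
\Delta=\partial_t^2-\frac{W_t}{2W}\partial_t+W\partial_\theta^2+\frac{W_\theta}2\partial_\theta
\end{equation}
continue $\Gamma$ and $\Delta$ to meromorphic functions on $\mC^2$. When we apply Lemma \ref{lem:hartogs} on $\Omega$, the set $S$ is a real open set with $t>0$ small, where the chart is a local isometry.

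\begin{Def}[regular poles]
A point of $\mC^2$ is a \emph{regular pole of order $j\ge1$} if, near it,
\begin{equation}\label{eq:pole}
W=r^jw,\qquad r=t-z(\theta),
\end{equation}
with $z$ and $w$ holomorphic and $w$ nowhere zero. We then write $Z=\{r=0\}$, and $\nu(u)$ for the order of a meromorphic function $u$ along $Z$.
\end{Def}

If $\theta_0$ is real and $G(\cdot,\theta_0)$ has a pole at $t_*$, then a local branch of the polar set of $G$ passes through $(t_*,\theta_0)$. By Lemma \ref{lem:chart}, $\theta$ is not constant on this branch. So all its points, apart from a discrete set, are regular poles.

\subsection{Poles of high order}
\begin{Prop}\label{prop:high}
Every regular pole has order $j\le2$.
\end{Prop}
\begin{proof}
\emph{Step 1: $f$ is entire along complex geodesics.}
Consider the holomorphic Hamiltonian $(\xi^2+W\eta^2)/2$ on $\Omega\times\mC^2$, with time variable $\sigma$. Let $h_k$ be the $k$-th Taylor coefficient of $f$ along the trajectory, viewed as a function of the initial point. It is holomorphic, and locally $|h_k|\le C^{k+1}$ by Cauchy's existence theorem. At real initial points over $S$ we have $|h_k|^{1/k}\to0$. By Lemma \ref{lem:hartogs} this holds everywhere. So along every germ of a complex geodesic in $\Omega$, the function $f$ extends to an entire function of $\sigma$.

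\emph{Step 2: rescaling.}
Suppose that $(t_1,\theta_1)$ is a regular pole of order $j\ge3$. Put $w_0=w(t_1,\theta_1)$ and
\[
t=t_1+\epsilon^2T,\qquad\theta=\theta_1+\epsilon^{j+2}\Theta .
\]
The metric becomes $\epsilon^4(\md T^2+\md\Theta^2/W_\epsilon)$, where $W_\epsilon=\epsilon^{-2j}W\to w_0T^j$ locally uniformly on $\mC^2$ as $\epsilon\to0$. For a suitable $n\ge1$, the functions $f_\epsilon=\epsilon^{-n}(f-f(t_1,\theta_1))$ converge locally uniformly to a non-constant polynomial $Q(T,\Theta)$, namely the lowest weighted homogeneous part of the Taylor series.

The limit equations are $\ddot T=-\frac j2w_0T^{j-1}\eta^2$, $\dot\Theta=w_0T^j\eta$ and $\dot\eta=0$. For $w_0\eta^2=-4/(j-2)^2$ they have the solutions
\begin{equation}\label{eq:null}
T=\zeta^2,\qquad\Theta=b\pm a\zeta^{j+2},\qquad\zeta=(1-\sigma)^{-1/(j-2)},
\end{equation}
where $a^2=-4w_0/(j+2)^2\neq0$ and $b\in\mC$ is arbitrary. The two signs give transversal curves through every point with $T\ne0$. Since $Q$ is non-constant, we can choose $b$ and the sign so that the polynomial $R(\zeta)=Q(\zeta^2,b\pm a\zeta^{j+2})$ is non-constant.

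\emph{Step 3: the maximum principle.}
Let $m=\max_{|\zeta|=1}|R|$, and choose $\sigma_1\in(0,1)$ with $|R(\zeta(\sigma_1))|>m+1$. Starting at $\sigma=0$, continue \eqref{eq:null} along the segment $[0,\sigma_1]$, and also once around the circle $|\sigma-1|=1$, on which $|\zeta|=1$. For small $\epsilon$, the trajectory of $(\xi^2+W_\epsilon\eta^2)/2$ with the same initial data exists along both compact paths and converges uniformly to \eqref{eq:null}. Its germ at $\sigma=0$ is a geodesic in $\Omega$, since a constant factor in the metric does not change geodesics. By Step 1 and the identity theorem, the values of $f_\epsilon$ along both paths are those of a single entire function. For small $\epsilon$, its modulus is less than $m+\frac12$ on the circle and greater than $m+\frac12$ at the interior point $\sigma_1$. This is impossible.
\end{proof}

\subsection{Double poles}
So far only the geodesic flow has been used. We now bring in the operator $\Delta$ itself.

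\begin{Lem}[even orders]\label{lem:even}
At a regular pole, let $u=\Delta^lv$ with $v\in\mF$ and $l\ge0$. Unless $u\equiv0$, the order $\nu(u)$ is even and non-negative. Moreover, $\delta$ vanishes on $Z$.
\end{Lem}
\begin{proof}
If $u=a(\theta)r^n+O(r^{n+1})$, then \eqref{eq:operators} and \eqref{eq:pole} give
\begin{equation}\label{eq:indicial}
\Delta u=n\left(n-1-\tfrac j2\right)a(\theta)\,r^{n-2}+O(r^{n-1}).
\end{equation}
Suppose that $n=\nu(u)$ is odd or negative. As $j\in\{1,2\}$, none of the numbers $n,n-2,n-4,\cdots$ equals $0$ or $1+j/2$. So the coefficient of $r^{n-2k}$ in $h_k=\Delta^ku/(2k)!$ is $a(\theta)A_k$, where
\[
A_k=\frac1{(2k)!}\prod_{i=0}^{k-1}(n-2i)\left(n-2i-1-\tfrac j2\right),\qquad|A_k|^{1/k}\to1.
\]
On the other hand, Cauchy's estimates on $k$ nested polydiscs give
\begin{equation}\label{eq:complex-powers}
|\Delta^ku|\le(Ck^2)^k,\qquad k\ge1,
\end{equation}
on each compact subset of $\Omega$. By \eqref{eq:real-powers}, $|h_k|^{1/k}\to0$ on $S$. By Lemma \ref{lem:hartogs}, this holds locally uniformly on $\Omega$. Fix $\theta$ with $a(\theta)\ne0$ and integrate $r^{2k-n-1}h_k$ over a small fixed circle around $r=0$. We obtain $|A_k|^{1/k}\to0$, a contradiction.

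In particular, $\Delta f$ has no pole on $Z$. It differs from $-jf_t/(2r)$ by a holomorphic function, so $f_t=0$ on $Z$. Hence $\delta=f_t^2+Wf_\theta^2$ vanishes on $Z$.
\end{proof}

\begin{Prop}\label{prop:double}
There is no regular pole of order $j=2$.
\end{Prop}
\begin{proof}
Suppose that $j=2$. The coefficient in \eqref{eq:indicial} then vanishes for $n=2$, so $\nu(u)\ge2$ implies $\nu(\Delta u)\ge1$. By Lemma \ref{lem:even} and induction, all the functions $\Delta^k\delta$ are holomorphic near the pole and vanish on $Z$. We will approximate a non-zero constant by their linear combinations.

Let $0<\mu_1\le\mu_2\le\cdots$ be the non-zero eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_l$. Weyl's law gives $cl\le\mu_l\le Cl$, and thus $\|\phi_l\|_\infty\le Cl$. Let $m>0$ be the mean of $\delta$ over $M$, and put
\[
u_n=\prod_{i=1}^n\left(1+\frac{\Delta}{\mu_i}\right)\delta .
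\]
On $M$, the function $u_n-m$ involves only the $\phi_l$ with $l>n$. For these,
\[
\prod_{i=1}^n\left|1-\frac{\mu_l}{\mu_i}\right|\le\frac{(Cl)^n}{n!}\le\me^{Cl},\qquad|\langle\delta,\phi_l\rangle|\le C\exp\left(-cl^{\beta/2}\right),
\]
the latter because $\delta\in\mE$. Since $\beta>2$, summation gives
\[
\|u_n-m\|_{L^\infty(M)}\le C\exp\left(-cn^{\beta/2}\right).
\]
On a compact subset of $\Omega$, \eqref{eq:complex-powers} gives $|u_n|\le C(1+Cn^2)^n$. Lemma \ref{lem:hartogs} with $N_n=n\log n$ now shows that $u_n\to m$ locally uniformly on $\Omega$. But for fixed $\theta$, the mean of $u_n$ over a small circle around $r=0$ is its value on $Z$, which is zero. This contradicts $m>0$.
\end{proof}

\subsection{Simple poles}
\begin{Prop}\label{prop:simple}
Suppose that some polar chart has a regular pole. Then
\begin{enumerate}[(a)]
\item $\md u\wedge\md v=0$ for all $u,v\in\mF$;
\item $K$ is constant along every geodesic that leaves a good point in the direction of $\nabla f$.
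\end{enumerate}
\end{Prop}
\begin{proof}
(a) By Propositions \ref{prop:high} and \ref{prop:double}, the pole has order $j=1$. The function
\[
\Gamma(u,u)\Gamma(v,v)-\Gamma(u,v)^2=W\,(u_tv_\theta-u_\theta v_t)^2
\]
belongs to $\mF$, and it has odd order unless it is zero. By Lemma \ref{lem:even} it is zero. So $\md u\wedge\md v=0$ on $M$, and hence in every polar chart.

(b) Let $\gamma$ be such a geodesic. By (a), near its starting point every element of $\mF$, including $|\nabla f|^2$, is a function of $f$. The gradient lines of $f$ are therefore geodesics there, and $\gamma$ is one of them. Consequently
\begin{equation}\label{eq:normal}
\Gamma(u,v)\circ\gamma=(u\circ\gamma)'(v\circ\gamma)',\qquad u,v\in\mF,
\end{equation}
first for small times and then on $\mC$. By Lemma \ref{lem:polefree}, it suffices to exclude poles along $\gamma$. So take a polar chart in which $\gamma$ is the line $\theta=\theta_0$, and suppose that $G(\cdot,\theta_0)$ has a pole at $t_*$. Then $t_*\notin\mR$. Let $Z$ be an irreducible local branch of the polar set through $p=(t_*,\theta_0)$.

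We use the following observation. If $h\not\equiv0$ is meromorphic and vanishes along an irreducible curve, and $u$ is holomorphic with $\md u\wedge\md h=0$, then $u$ is constant on that curve. Indeed, at a generic point of the curve, $h$ is a power of a local coordinate. Taking $h=\delta$, we see that every $u\in\mF$ is constant on $Z$.

\emph{Step 1: if $u\in\mF$ and $u\circ\gamma\not\equiv0$, then $u\circ\gamma$ has even order at $t_*$.}
We may assume that $u(p)=0$. Let $m\ge1$ be the order in question. The order $n=\nu(u)$ is positive, and it is even by Lemma \ref{lem:even}. We show that $m=n$. By \eqref{eq:operators}, $\nu(\Gamma(u,u))=2n-2$. So the meromorphic function
\[
R=\Gamma(u,u)^n/u^{2n-2}
\]
has $\nu(R)=0$, and $\md R\wedge\md u=0$ by (a). Write $R=A/B$ with coprime germs at $p$. If $A(p)=B(p)=0$, then the curves $\{A=aB\}$, $a\in\mC$, give infinitely many distinct branches through $p$. By the observation $u$ vanishes on all of them, which is impossible. So $R$ or $1/R$ is holomorphic at $p$. By the observation it is constant on $Z$, and the constant is non-zero since $\nu(R)=0$. Hence $R$ is holomorphic and non-zero at $p$. Restricting to $\gamma$ and using \eqref{eq:normal}, we get $n(2m-2)=(2n-2)m$, that is, $m=n$.

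\emph{Step 2: $f\circ\gamma$ is even about $t_*$.}
Let $\mathbb K$ be the field of quotients of the functions $u\circ\gamma$, $u\in\mF$. Its non-zero elements have even order at $t_*$, and by \eqref{eq:normal} it contains $a'b'$ whenever it contains $a$ and $b$. Put $\varphi=f\circ\gamma-f(p)$. Then $\omega=\varphi^2/\varphi'^2\in\mathbb K$ has order $2$ at $t_*$. By subtracting leading terms successively, every element of $\mathbb K$ is a formal Laurent series in $\omega$. In particular $\omega'^2=Q(\omega)$ for a formal power series $Q$, so
\[
2\omega''=Q'(\omega),\qquad\omega(t_*)=\omega'(t_*)=0 .
\]
This problem has a unique formal power series solution, and it is invariant under $t\mapsto2t_*-t$. Hence $\omega$ is even about $t_*$, and so is $f\circ\gamma$.

Since $f\circ\gamma$ is real on $\mR$, it is also even about $\bar t_*$. It therefore has the non-zero period $4\mi\Imag t_*$. Being bounded on horizontal strips, it is constant. This contradicts the choice of $\gamma$.
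\end{proof}

\subsection{The rigidity theorem}
\begin{Thm}[one filter is enough]\label{thm:main}
For a closed connected smooth Riemannian surface, the following are equivalent.
\begin{enumerate}[(i)]
\item Some non-constant filter satisfies $\Lambda_f(s)\le C\exp(-s^\beta)$ for some $\beta>2$, some $C$ and all $s\ge0$.
\item The Gauss curvature is a non-negative constant.
\item $\mB_\lambda\mB_\mu\subseteq\mB_{\lambda+\mu}$ for all $\lambda,\mu\ge0$.
\end{enumerate}
\end{Thm}
\begin{proof}
Proposition \ref{prop:model} shows that (ii) implies (iii). Under (iii), every real eigenfunction is an exact filter, so (i) holds.

Assume (i), and suppose that $K$ is not constant. Then it is non-constant along some geodesic through a good point. By Lemma \ref{lem:polefree}, some polar chart has a regular pole, so Proposition \ref{prop:simple} applies. At each good point where $\nabla K\ne0$, the level curve of $K$ is therefore a geodesic. Good points are dense, so all level curves in $\{\nabla K\ne0\}$ have zero geodesic curvature.

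By Sard's theorem, $K$ attains a regular value $\kappa\ne0$. A component of $\{K=\kappa\}$ is a closed geodesic. The neighbouring level curves form a variation through geodesics, whose normal component $a=1/|\nabla K|$ is a positive periodic solution of $a''+\kappa a=0$. Integration over one period gives $\kappa=0$, a contradiction.

Thus $K$ is constant. If it were negative, the Euler characteristic would be negative, and $\tau(f)=\infty$ would contradict Theorem \ref{thm:genus} below. The proof of that theorem uses only Lemma \ref{lem:geodesic}.
\end{proof}

\begin{Corl}[layers with bounded widening]
Suppose that $M$ is not a round sphere, a round projective plane, a flat torus or a flat Klein bottle. Let $\bm g$ be bounded, and suppose that for some $s$ and all $\lambda$ the layer $\bm h\mapsto(\bm W\bm h+\bm b)\odot\bm g$ sends vectors with entries in $\mB_\lambda$ to vectors with entries in $\mB_{\lambda+s}$. Then $g_i$ is constant whenever the $i$-th row of $\bm W$ is non-zero.
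\end{Corl}
\begin{proof}
Subtracting the output for $\bm h=\bm 0$ shows that $g_i\mB_\lambda\subseteq\mB_{\lambda+s}$. So $g_i$ is an exact filter, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{Rem}
Both the dimension and the choice of operator matter. On $\mathbb S^1\times N$, the cosine of the angle is an exact filter for every closed manifold $N$, so the theorem fails in all dimensions from three on. On the sphere, the operator $-\Delta_{\mathbb S^2}-a\,\partial_\phi^2$, with $a>0$ and $\phi$ the longitude, has frequencies $\sqrt{\ell(\ell+1)+am^2}$, and spherical harmonics are exact filters for it. Its principal symbol defines a non-round metric from Sz\H{o}ke's family \cite{Szoke}, but it is not the Laplace--Beltrami operator of that metric. Hence the geodesic information of Lemma \ref{lem:geodesic} alone could not prove the theorem.
\end{Rem}

\section{Test cases with an exponential barrier}\label{sec:cases}
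Outside the model surfaces, Theorem \ref{thm:main} excludes decay like $\exp(-s^\beta)$ with $\beta>2$, while analytic metrics allow exponential decay. For two families we close this gap, with a bound that is uniform over all filters.

\subsection{Negative Euler characteristic}\label{sec:genus}
Suppose that $\chi(M)<0$. On $M$, or on its orientable double cover, write the metric as $\rho|\md z|^2$ in holomorphic coordinates. Let $\rho_0|\md z|^2$ be the conformal metric of the same area with constant curvature $-\kappa<0$. Since the areas agree, there is a global smooth function $\psi$ with $\rho_0=\rho+\psi_{z\bar z}$.

\begin{Thm}\label{thm:genus}
If $\chi(M)<0$, then every non-constant filter satisfies
\[
\tau(f)\le\tau_M:=\max\frac{|\psi_z|+2\sqrt{\rho_0/\kappa}}{\sqrt\rho}<\infty .
\]
\end{Thm}
\begin{proof}
Suppose that $\tau_M<\tau<\tau(f)$. We use only \eqref{eq:Xk}, which lifts to the double cover.

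Put $D=\rho^{-1}\partial_{\bar z}$ and $a_k=D^kf/k!$. The operator $D$ maps sections of $(T^{1,0})^{\otimes k}$ to sections of $(T^{1,0})^{\otimes(k+1)}$, so each $a_k$ is a global section. As a complex vector field, $D$ satisfies $\nabla_DD=0$ and $\sqrt\rho\,D=(v_1+\mi v_2)/2$ for an orthonormal frame $v_1,v_2$. Thus $\rho^{k/2}D^kf$ is the coefficient of $\me^{-\mi k\theta}$ in $X^kf(x,v(\theta))$, and \eqref{eq:Xk} gives $|a_k|\rho^{k/2}\le B(\tau)\tau^{-k}$. The series
\[
F(z,\zeta)=\sum_{k\ge0}a_k(z)\zeta^k
\]
therefore defines a function on the covectors $\zeta\,\md z$ with $|\zeta|<\tau\sqrt\rho$, and $F_{\bar z}=\rho F_\zeta$. It is smooth: if locally $\rho=\varphi_{z\bar z}$, this equation says that $F(z,\zeta-\varphi_z)$ is holomorphic in $(z,\zeta)$.

Now put $F_0(z,\zeta)=F(z,\zeta+\psi_z)=\sum_kb_k(z)\zeta^k$. This function is defined for $|\zeta|\le R\sqrt{\rho_0}$ with some $R>2/\sqrt\kappa$, and it satisfies $(F_0)_{\bar z}=\rho_0(F_0)_\zeta$. With $D_0=\rho_0^{-1}\partial_{\bar z}$ and the $L^2$ norms of the metric $\rho_0$, we obtain
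\begin{equation}\label{eq:bk}
b_k=D_0^kb_0/k!,\qquad\|b_k\|\le CR^{-k}.
\end{equation}
The standard commutation relation is $D_0^*D_0-D_0D_0^*=k\kappa/2$ on sections of $(T^{1,0})^{\otimes k}$, and $D_0^*D_0=-\Delta_0/4$ on functions, where $\Delta_0$ is the Laplacian of $\rho_0$. By induction, for $k\geq1$,
\[
\|D_0^kb_0\|^2=\Big\langle\prod_{i=0}^{k-1}\tfrac14\big(-\Delta_0+\kappa\,i(i+1)\big)b_0,\,b_0\Big\rangle\ge\left(\frac\kappa4\right)^{k-1}(k-1)!\,k!\,\|D_0b_0\|^2 .
\]
Since $R^{-2}<\kappa/4$, comparison with \eqref{eq:bk} gives $D_0b_0=0$. So $b_0$ is constant, and so are $F_0$, $F$ and $f=F(\cdot,0)$.
\end{proof}

\subsection{The oblate spheroid}
\begin{Thm}\label{thm:spheroid}
Let $M$ be the spheroid with equatorial radius $1$ and polar radius $b\in(0,1)$. Then every non-constant filter satisfies
\[
\tau(f)\le T_*:=\int_0^{\pi/2}\frac{b^2\sin^2\alpha}{\sqrt{1-b^2\sin^2\alpha}}\,\md\alpha .
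\]
\end{Thm}
\begin{proof}
Suppose that $T_*<\tau<\tau(f)$. Consider the functions that extend to $|\Imag t|<\tau$ along all geodesics, with a uniform bound. This class contains $f$ by Lemma \ref{lem:geodesic}. It is closed under products, under conjugation, and under taking Fourier components $f_m$ in longitude. It therefore contains a non-constant zonal function $h$. Indeed, we take $f$ if it is zonal, and otherwise $|f_m|^2$ for some $m\ne0$ with $f_m\not\equiv0$, which vanishes at the poles.

Let $e=\sqrt{1-b^2}$ and let $bz$ be the height above the equator. The metric is
\[
\frac{b^2+e^2z^2}{1-z^2}\,\md z^2+(1-z^2)\,\md\phi^2 .
\]
Let $\gamma_c$ cross the equator northwards at time $0$, with Clairaut constant $c\in[0,1)$. It reaches a small height $bz$ at time
\[
t_c(z)=\int_0^z\sqrt{\frac{b^2+e^2\zeta^2}{1-c^2-\zeta^2}}\,\md\zeta .
\]
With $h_c=h\circ\gamma_c$, the germ $h_c\circ t_c$ at $z=0$ is non-constant and independent of $c$.

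Continue this germ along the imaginary axis to $z_*=\mi b/e$. Then $t_c$ moves along the imaginary axis from $0$ to a point $\mi T(c)$, where $T$ is continuous. The substitution $\zeta=z_*\cos\alpha$ gives $T(0)=T_*$. So for small $c$, the function $h_c$ is holomorphic along the whole segment, including its endpoint. Writing $z=z_*+y^2$ and expanding the integrand, we find
\[
t_c=\mi T(c)+A_cy^3\left(1+B_cy^2+O(y^4)\right),\qquad A_c\ne0,\qquad
B_c=\frac35\left(\frac1{4z_*}+\frac{z_*}{1-c^2-z_*^2}\right).
\]
If $h_c-h_c(\mi T(c))$ vanishes to order $n\ge1$ at $\mi T(c)$, then
\[
h_c\circ t_c=h_c(\mi T(c))+A_c'\,y^{3n}\left(1+nB_cy^2+O(y^3)\right),\qquad A_c'\ne0 .
\]
The left side does not depend on $c$. Hence neither does $n$, and then neither does $B_c$. This contradicts the formula for $B_c$.
\end{proof}

\begin{Rem}
As $e\to0$, we have $T_*=\log(4/e)-1+o(1)$, so the bound grows only logarithmically as the flattening disappears. For the WGS84 ellipsoid, $e^2\approx0.006694$ and $T_*\approx2.883$, so $\me^{T_*}<18$. One unit of frequency is about one spherical degree. Thus every non-constant filter on this surface has $\Lambda_f(s)>18^{-s}$ for arbitrarily large margins $s$.
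\end{Rem}

\section{Conclusion and future work}\label{sec:conclusion}
The layer-by-layer bandwidth bound behind SINR is available on four families of closed surfaces and on no others, however the filters are chosen. One filter with leakage $O(\exp(-s^\beta))$, $\beta>2$, already forces the exact multiplication rule for all eigenfunctions. On any other surface, a layerwise analysis must either account for leakage or measure bandwidth with an operator other than the Laplacian of the surface, for instance one transplanted from the round sphere.

Two questions remain open. First, for a general metric with $\chi(M)\ge0$, we have not excluded leakage that is faster than every exponential but too slow for \eqref{eq:hyp}. In the range $1<\beta\le2$, the only step of our proof that fails is Proposition \ref{prop:double}. Second, we do not claim that the constants $\tau_M$ and $T_*$ are optimal. It would be useful to know the best rate on the spheroid and the filters that attain it.

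\end{document}
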